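# History-Dependent Sets of Near-Optimal Actions for Finite Markov Decision Processes: The Price of Not Overruling an Optimal Decision Maker

Claude

*Autonomous unpublished manuscript*

A decision support tool built from a simulated Markov decision process (MDP) may be used by someone who understands the system better than the simulation does. It should not overrule this person, yet it must limit the harm done by any other user. We determine how much simulation is needed to meet both goals when the recommended sets of actions may depend on past choices. Consider $T$ decision epochs and $S$ states. Let $\beta$ be the allowed probability of overruling an optimal decision maker, let $\varepsilon$ be the allowed loss of anyone who follows the sets, and put $k=\min\{T,\lceil\log(2/\beta)\rceil\}$. Up to logarithmic factors, the minimax number of observations per epoch, state, and action is

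$$T^3\,k\,\min\{k,S\}/\varepsilon^2 .$$

Thus, repeated free choice at a constant $\beta$ has the same cost as learning a single policy, whereas never overruling costs $T^4\min\{S,T\}/\varepsilon^2$. A simple running budget attains $T^3k^2/\varepsilon^2$. If local pseudorandom generators with arbitrary polynomial stretch exist, no polynomial-time procedure improves on this rate by more than logarithmic factors, even when $S$ is an arbitrarily small power of $T$.

*Key words:* Markov decision processes, simulation, set-valued policies, minimax sample complexity, statistical–computational gaps

## 1. Introduction

MDP models often advise a human decision maker (DM) who keeps control of the system. Marrero, Lavieri, Tewari, Sussman, and Hayward (hereafter Marrero et al.) proposed giving the DM every action that a simulation cannot distinguish from the best one. The DM can then apply their own expertise wherever the data are inconclusive.

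Such a recommendation makes two promises. An expert who knows the optimal action will find it in the set, and any other user will do nearly as well by staying inside the sets. For one decision, multiple comparisons deliver both. For a sequence of decisions, the promises conflict. Each of many apparent losses may be justified by some plausible model, even though no plausible model justifies all of them.

This observation suggests that the sets should remember what the DM has already done. In this paper, we characterize what such sets can achieve, both statistically and in polynomial time.

### 1.1. Medical Decision Making and Clinical Expertise

Consider a physician who picks a treatment that looks slightly worse in the simulation. The choice is reasonable if it leads to health states whose value the simulation underestimates. It therefore amounts to a claim about the values of future states. A tool may accept such claims as long as they are consistent with each other and with the data.

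The number of states enters the problem here, because it limits how many independent claims can be made about the same part of the future. Small overruling probabilities also matter in this setting. Protecting the physicians of a whole population requires $\beta$ to be inversely proportional to its size.

### 1.2. Contributions

1. **We determine the minimax simulation budget up to logarithmic factors.** The result covers all $\beta\in[0,1/4]$ and all history-dependent recommendations (Theorem 1).
2. **We give an algorithm that attains it.** The algorithm charges the DM for estimated losses under the most favorable consistent revision of future values. It protects near-optimal DMs as well as optimal ones (Theorem 2).
3. **We prove a matching lower bound with two actions.** It holds even if the rewards are known (Theorem 3).
4. **We establish a statistical–computational gap.** Under a standard cryptographic assumption, the simplest version of our algorithm is optimal among polynomial-time procedures (Theorem 4).

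Table 1 summarizes the rates.

**Table 1.** Observations per epoch, state, and action, omitting $\varepsilon^{-2}$ and logarithms. For $k>S$, optimality in the last column uses Assumption 2 and requires $T$ to be polynomial in $S$.

| Overruling probability | Any procedure | Polynomial time |
|---|---|---|
| Constant | $T^3$ | $T^3$ |
| About $e^{-k}$, $k\le T$ | $T^3k\min\{k,S\}$ | $T^3k^2$ |
| Zero | $T^4\min\{S,T\}$ | $T^5$ |

### 1.3. Organization of the Paper

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 defines the problem and states the main theorem. The algorithm is in Section 5 and the lower bounds are in Section 6. Section 7 concludes, and Appendix A contains the proofs.

## 2. Literature Review

Four areas bear on our results: (1) set-valued recommendations; (2) controllers that restrict an agent's actions; (3) the sample complexity of simulated MDPs; and (4) techniques from statistics and learning theory.

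Marrero et al. combine simulation-based backwards induction with the comparisons of Dunnett (1955). Their coverage statements are asymptotic and concern one state and epoch at a time. Fard and Pineau (2011) and Tang et al. (2020) require every selection from the sets to be near-optimal in a given model. Fard and Pineau also raise the goal of retaining the optimal action when data are scarce. The closest recent work is Song and Marrero (2026), who certify the cumulative loss of state-dependent sets throughout an uncertainty set. They prove that finding violations and maximizing flexibility are NP-hard. We add the requirement that an optimal DM remain free, allow memory, and ask how much data make the two requirements compatible. We know of no earlier minimax bounds for history-dependent sets.

History-dependent restrictions on actions appear in probabilistic shielding (Heck et al. 2026), including shielding under model uncertainty (Hamel-De le Court et al. 2026). Carrying a remaining budget in the state is a known device (Sootla et al. 2022), as is intervening on the basis of action-value gaps (Wagener et al. 2021). Our running budget combines these two ideas. Our two requirements resemble completeness and soundness in the verification of learning (Goldwasser et al. 2021).

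A single $\varepsilon$-optimal policy can be learned from $\tilde O(T^3/\varepsilon^2)$ observations per epoch, state, and action (Li et al. 2024). We use the total-variance argument of Azar et al. (2013). Applying value error bounds of this order separately at every epoch gives valid sets with $\tilde O(T^5/\varepsilon^2)$ observations. Theorem 1 identifies how much of the extra factor $T^2$ is necessary.

Our multiscale analysis is related to chaining with offsets (Rakhlin and Sridharan 2014). The parity priors in our lower bound are a form of moment matching for nonsmooth functionals (Lepski et al. 1999, Cai and Low 2011). The computational reduction follows the connection between learning and refutation (Daniely et al. 2014, Vadhan 2017). It uses the generator of Goldreich (2000) under the assumption stated by Daniely and Vardi (2021).

## 3. Overview and Background

### 3.1. Markov Decision Processes

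There are $T$ decision epochs, $S$ states, $A$ actions, and a known initial state $s_1$. Taking action $a$ in state $s$ at epoch $t$ produces a random reward $r$ and next state $s'$. We write $\mathbb E_{t,s,a}$ for the expectation over this pair and $p_t(\cdot|s,a)$ for the law of $s'$. Any discount factor is absorbed into the rewards. Let $v_{T+1}=0$ and

$$Q_t(s,a)=\mathbb E_{t,s,a}[r+v_{t+1}(s')],\qquad v_t(s)=\max_aQ_t(s,a),\qquad \Delta_t(s,a)=v_t(s)-Q_t(s,a).$$

A policy $\pi$ may be randomized and history-dependent. It may also depend on the true model and on the simulation output. Its loss is

$$\operatorname{Loss}(\pi)=v_1(s_1)-\mathbb E^\pi\sum_t r_t=\mathbb E^\pi\sum_t\Delta_t(s_t,a_t).$$

A policy is optimal if its loss is zero. Norms without a subscript are maximum norms.

### 3.2. Simulation-Based Backwards Induction

**Assumption 1.** *Rewards lie in $[0,1]$. The data consist of $N$ draws $(r^n,s^n)$ for each $(t,s,a)$. All draws are mutually independent and independent of the transitions that the DM later experiences.*

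We run the simulation-based backwards induction (SBBI) algorithm of Marrero et al. from different periods and terminal values. For $u\le T+1$ and $w\in\mathbb R^S$, set $\hat v^{u,w}_u=w$. For $t<u$, set

$$\hat Q^{u,w}_t(s,a)=\frac1N\sum_{n=1}^N\big[r^n+\hat v^{u,w}_{t+1}(s^n)\big],\qquad \hat v^{u,w}_t(s)=\max_a\hat Q^{u,w}_t(s,a).$$

The estimated gaps are $\hat\Delta^{u,w}_t(s,a)=\hat v^{u,w}_t(s)-\hat Q^{u,w}_t(s,a)\ge0$. We omit the superscripts when $(u,w)=(T+1,0)$, and write $\hat p_t$ for the empirical transition probabilities. Changing $w$ by at most $x$ in norm changes each value by at most $x$ and each gap by at most $2x$.

## 4. History-Dependent Sets of Near-Optimal Actions

**Definition 1.** A *recommendation rule* assigns a nonempty set of actions $\Pi_t(h_t)$ to each history $h_t=(s_1,a_1,\dots,s_t)$. A policy, run without restrictions, is *overruled* if $a_t\notin\Pi_t(h_t)$ for some $t$. It is *compliant* if this event has probability zero.

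**Definition 2.** A rule is *$(\varepsilon,\beta)$-valid* for an MDP if

(i) every optimal policy is overruled with probability at most $\beta$; and

(ii) every compliant policy has loss at most $\varepsilon$.

A *procedure* maps the data, and possibly a random string, to a rule. It is *valid* if, for every MDP of the given size, its output is $(\varepsilon,\beta)$-valid with probability at least $1-\alpha$. Let $N^*$ be the least $N$ for which a valid procedure exists.

Here $\alpha$ concerns the simulation, while $\beta$ concerns the trajectory of one patient. Throughout,

$$k=\min\{T,\lceil\log(2/\beta)\rceil\},\qquad L=\log(8SAT^2/\alpha),\qquad \sigma_m=T\sqrt{mL/N},$$

with $k=T$ when $\beta=0$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $S\ge9$, $A\ge2$, $T\ge1000$, $\varepsilon\in(0,1/4]$, $\alpha\in(0,1/5]$, and $\beta\in[0,1/4]$,*

$$\frac{c}{\log^3T}\cdot\frac{T^3k\min\{k,S\}}{\varepsilon^2}\ \le\ N^*\ \le\ CL^3\cdot\frac{T^3k\min\{k,S\}}{\varepsilon^2}.$$

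The logarithmic factors involve neither $\beta$ nor $\varepsilon$. Theorem 1 is the combination of Theorems 2 and 3 below.

## 5. Solution Approach

We first bound the errors of SBBI over intervals of every length. We then present the algorithm and verify the two parts of Definition 2.

### 5.1. Finite Sample Properties of SBBI

The claims in this subsection are proved in Appendix A.1.

**Proposition 1.** *For $t<u\le T+1$, every state $s$, and $x>0$,*

$$\mathbb P\big(|\hat v^{u,v_u}_t(s)-v_t(s)|>x\big)\le2A^{u-t}\exp(-2Nx^2/T^2).$$

Hence the error generated within $m$ consecutive epochs has size $\sigma_m$. We use this in place of Proposition 1 of Marrero et al., whose bound omits the action gap and fails near ties.

Define the residuals and variances

$$\xi^u_t(s,a)=\hat Q^{u,v_u}_t(s,a)-\mathbb E_{t,s,a}\big[r+\hat v^{u,v_u}_{t+1}(s')\big],\qquad \nu_t(s,a)=\operatorname{Var}_{t,s,a}\big(v_{t+1}(s')\big),$$

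where the data are held fixed in the expectation.

**Proposition 2.** *Suppose $\sigma_T\le1/2$. There is an event $\mathcal E$ of probability at least $1-\alpha$ on which, for all $t<u\le T+1$, all $s,a$, and all $y>0$,*

$$\|\hat v^{u,v_u}_t-v_t\|\le\sigma_{u-t},\tag{1}$$

$$|\xi^u_t(s,a)|\le\frac{\sigma_T}{T}\Big(\frac{\nu_t(s,a)}{yT}+\frac y2+2\Big),\tag{2}$$

$$\|\hat p_t(\cdot|s,a)-p_t(\cdot|s,a)\|_1\le\zeta:=2\sqrt{SL/N}.\tag{3}$$

**Proposition 3.** *On $\mathcal E$, every policy satisfies $\operatorname{Loss}(\pi)\le\mathbb E^\pi\sum_t\hat\Delta_t(s_t,a_t)+6\sigma_T$.*

A single estimated gap can be wrong by an amount of order $\sigma_T$. Proposition 3 shows that the expected sum of all $T$ gaps understates the loss by no more than this order.

### 5.2. A Budget with Revisable Future Values

Fix a block length $m\le T$. Divide the epochs into $J=\lceil T/m\rceil$ consecutive *blocks* of length $m$, the last possibly shorter. Let $q=\lceil\log_2J\rceil$. For $0\le i\le q$, the *level-$i$ intervals* are obtained by grouping the blocks consecutively, $2^i$ at a time. The last group may again be shorter. Level 0 consists of the blocks, and level $q$ is the whole horizon.

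For an interval $I$, let $u(I)$ be the first period after $I$. We call these periods *checkpoints*. Put $\delta=\sigma_m/(2T)$ and $\mathcal G_{T+1}=\{0\}$. For every other checkpoint, put

$$\mathcal G_u=\{\hat v_u+\delta z:\ z\in\mathbb Z^S,\ \|\delta z\|\le\sigma_T\}.$$

Given one vector $w_u\in\mathcal G_u$ per checkpoint, we abbreviate the superscript $(u(I),w_{u(I)})$ to $I$.

**Definition 3.** The family $w=(w_u)$ is a *certificate* if, whenever a level-$(i-1)$ interval $C$ lies in a level-$i$ interval $I$,

$$\|\hat v^I_{u(C)}-w_{u(C)}\|\le\rho_i:=2\sigma_{2^{i-1}m}.\tag{4}$$

A certificate revises the future values in a way that agrees with the simulation at every time scale. The choice $w_u=\hat v_u$ is always a certificate. Let $C(t)$ denote the block containing epoch $t$.

---

**Algorithm 1: Revisable budget.**

**Input:** the data, $m$, $\varepsilon$, $\alpha$, $\beta$.

1. Set $B=12(J+k)\sigma_m+\varepsilon/6$.
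2. At history $h_t$, compute for each candidate action $a_t$
$$R(h_t,a_t)=\min_{\text{certificates }w}\ \sum_{\tau\le t}\hat\Delta^{C(\tau)}_\tau(s_\tau,a_\tau).$$

**Output:** $\Pi_t(h_t)=\{a:R(h_t,a)\le B\}$, or an arbitrary action if this set is empty.

---

The set is never empty after compliant choices, because an action that is greedy for the current minimizing certificate adds no charge.

When $m=T$, there is only one certificate. The algorithm then subtracts each chosen $\hat\Delta_t(s_t,a_t)$ from a *running budget* and offers every action that is still affordable. This requires a single pass of SBBI. For general $m$, the minimum can be computed by recursion over the tree of intervals, conditioning on $w_{u(I)}$ in each interval $I$. This takes $T^{O(S)}\operatorname{poly}(N,A,S)$ operations.

#### 5.2.1. Analysis of the Algorithm

The claims in this subsection are proved in Appendix A.2. We take $\varepsilon\in(0,1]$ and $\alpha\in(0,1)$, and allow any $\beta\in[0,1)$.

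**Proposition 4.** *On $\mathcal E$, a policy with $\sum_t\Delta_t(s_t,a_t)\le\varepsilon/12$ almost surely is overruled by Algorithm 1 with probability at most $\beta$.*

Thus, a physician may also give up a small amount of true value to accommodate a patient's preferences.

The main difficulty lies in the other direction. The certificate is chosen after the trajectory has been observed, so it could be fitted to excuse poor decisions. The next result limits this effect.

**Proposition 5.** *Suppose $J\ge2$. On $\mathcal E$, every policy compliant with Algorithm 1 satisfies*

$$\mathbb E^\pi\sum_t\hat\Delta_t(s_t,a_t)\le e\big(B+171\,SL^2J\sigma_m\big).$$

Shorter blocks reduce the term $k\sigma_m$ in the budget, but give the DM more values to revise. The two effects balance when $SL^2J$ is of order $k$.

**Theorem 2.** *Algorithm 1 is a valid procedure in each of the following cases:*

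*(i) $m=T$ and $N\ge1296\,T^3k^2L/\varepsilon^2$;*

*(ii) $m=\min\{T,\lceil TSL^2/k\rceil\}$ and $N\ge10^7\,T^3k\min\{k,SL^2\}L/\varepsilon^2$.*

## 6. Lower Bounds: Treatment Plans with Optional Tests

Both lower bounds use one family of models, and both are proved in Appendix A.3. A physician can repeatedly pay for a test whose result gives access to certain treatment courses. If no course is especially effective, every test is wasted. If some courses are effective, an optimal physician orders tests and may, through bad luck, receive only unhelpful results. The two physicians then produce the same history.

### 6.1. Markov Decision Process Formulation

Let $\varepsilon\le1/4$ and $A\ge2$. Fix positive integers $K,\ell,n,b,M$, a predicate $\psi:\{0,1\}^K\to\{0,1\}$, and $K$-tuples $E_1,\dots,E_n$ of indices in $\{1,\dots,\ell\}$. For $y\in\{0,1\}^\ell$, let

$$G(y)=\big(\psi(y|_{E_1}),\dots,\psi(y|_{E_n})\big).$$

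Set $d=\lceil\log_2(100T^2)\rceil$, $\varphi=4\varepsilon/(bn)$, and $\mu=12Kd\varphi/T$. We require that $d$ divide $M$ and that

$$4\ell+5\le S,\quad \ell\le T,\quad 24Kd\le T,\quad b\big(n(2^K+1)+M+1\big)\le T/2,\quad \beta<2^{-bn}.\tag{5}$$

In particular, $\varphi\le1$ and $\mu\le1/2$.

- **States.** There is an initial state called the *gate*, two *result* states $0$ and $1$, a *good* state, and a *bad* state. There are also $2\ell$ *courses* $(i,c)\in\{1,\dots,\ell\}\times\{0,1\}$. Each course has two states, labeled by a register $\kappa\in\{\pm1\}$. The DM can remain in the good state. Every action not described below leads to the bad state.
- **Rewards.** In the first $\lfloor T/2\rfloor$ epochs, the action *test* earns $1-\varphi$ and everything else earns 1. In the last $W=\lceil T/2\rceil$ epochs, the good state earns 1 and all other states earn 0.
- **Schedule.** The horizon begins with $b$ windows. Each has $n$ rounds of $2^K+1$ epochs, followed by $M$ treatment epochs and one closing epoch.
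- **Round $j$, first epoch.** At the gate, the DM may *quit* or *test*. Quitting leads to the good state with probability $p_0$, specified below, and otherwise to the bad state. Testing leads to a uniformly random result $c$.
- **Round $j$, remaining epochs.** The strings $z\in\{0,1\}^K$ are offered one per epoch in a fixed order. The DM may *pass*, and returns to the gate after passing the last string. If $\psi(z)\ne c$, the DM may instead *accept*. Then an index $i\le K$ is drawn uniformly, and the DM enters course $(E_j(i),z_i)$ with $\kappa=1$ and waits there for the treatment epochs.
- **Treatment epochs.** A DM at the gate waits. In each window, each course has hidden signs $\theta_1,\dots,\theta_M\in\{\pm1\}$, divided into consecutive groups of $d$. At step $i$, the DM chooses $\chi_i\in\{\pm1\}$, except that $\chi_i=\kappa$ is forced at the last step of a group. The next state is good with probability $(1+\mu\chi_i\theta_i)/(2M)$ and bad with probability $(1-\mu\chi_i\theta_i)/(2M)$. Otherwise the course continues with register $\kappa\chi_i$.
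- **Closing epoch.** A course ends in the good or bad state with equal probabilities. A DM at the gate waits, except in the last window, where the DM quits.

Call a course *effective* if the signs in every group have product $+1$, and *ineffective* if every product is $-1$. By Lemma 2 in the appendix, the best probability of reaching the good state from a course depends only on its type. Denote the two values by $p_+$ and $p_-$, and set $p_0=p_+-(p_+-p_-)/K$.

Under the *null prior*, every course is ineffective. Under the *planted prior* for $y^1,\dots,y^b\in\{0,1\}^\ell$, course $(i,c)$ in window $\omega$ is effective if $y^\omega_i=c$ and ineffective otherwise. In both cases, the signs are uniform subject to these constraints.

For $x\in\{0,1\}^{bn}$, the *script* $x$ is the history through the last window in which the DM always tests, always passes, and observes the results $x$. A rule *allows* the script if all its actions belong to the recommended sets. For a given procedure, let $f(x)$ be the probability that it allows $x$ when the model is drawn from the null prior.

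### 6.2. Statistical Limits

**Proposition 6.** *Suppose $\alpha\le1/5$ and a valid procedure uses*

$$N\le N_0:=\frac{M}{32\mu^2}=\frac{M(bnT)^2}{73728\,K^2d^2\varepsilon^2}.$$

*Then (i) $f(x)\ge0.79$ whenever $x=(G(y^1),\dots,G(y^b))$, and (ii) the average of $f(x)$ over all $x$ is at most $0.4$.*

If $G$ is the identity, these conclusions contradict each other. Reusing the same states in about $k/S$ windows then gives the following bound.

**Theorem 3.** *Under the conditions of Theorem 1, $N^*\ge c\,T^3k\min\{k,S\}/(\varepsilon^2\log^3T)$.*

### 6.3. Computational Limits

If $n$ is much larger than $\ell$, Proposition 6 says that a valid procedure distinguishes outputs of $G$ from random strings. We use the following assumption of Daniely and Vardi (2021).

**Assumption 2.** *For every integer $j>1$, there are a constant $K$ and a predicate $\psi$ with the following property. Draw $\ell^j$ tuples independently and uniformly, each consisting of $K$ distinct indices. No probabilistic polynomial-time algorithm, given the tuples, distinguishes $G(y)$ for uniform $y$ from a uniform string with advantage above $1/3$ for all large $\ell$.*

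A procedure is *efficient* if it computes $\Pi_t(h_t)$ from the data, its random string, and $h_t$ in time polynomial in $T$, $S$, $A$, and $N$.

**Theorem 4.** *Suppose Assumption 2 holds. For every integer $j\ge2$, there is $c_j>0$ with the following property. Fix $A=2$, $\alpha\le1/5$, and a rational $\varepsilon\in(0,1/4]$. Let $T$ and $\beta$ depend on $S$, with $T$ and $k$ computable in polynomial time and $S\le k\le T\le S^j$. Then no efficient procedure with*

$$N\le c_j\,\frac{T^3k^2}{\varepsilon^2\log^2T}$$

*is valid for all large $S$.*

For example, take $\beta=0$ and $T=S^{10}$. Up to logarithms, $T^{4.1}/\varepsilon^2$ observations suffice, while efficient procedures need $T^5/\varepsilon^2$.

## 7. Conclusions

The cost of leaving decisions to a better-informed DM is governed by how rarely that DM may be overruled. At a fixed overruling probability, a running budget permits repeated free choice at the single-policy rate. For smaller probabilities, the cost grows quadratically in $k$ until $k$ reaches the number of states, and linearly afterwards. Reaching the linear regime requires checking whether past choices have a common explanation. Under Assumption 2, this cannot be done efficiently in general.

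Our bounds are worst-case statements, and we have not optimized their constants. They concern the equal allocation of observations used by SBBI. The rates under adaptive allocation, and under the monotonicity conditions of Marrero et al., remain open. So do the exact logarithmic factors.

## References

Azar MG, Munos R, Kappen HJ (2013) Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91(3):325–349.

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39(2):1012–1041.

Daniely A, Linial N, Shalev-Shwartz S (2014) From average case complexity to improper learning complexity. *STOC*.

Daniely A, Vardi G (2021) From local pseudorandom generators to hardness of learning. *COLT*. arXiv:2101.08303.

Dunnett CW (1955) A multiple comparison procedure for comparing several treatments with a control. *Journal of the American Statistical Association* 50(272):1096–1121.

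Fard MM, Pineau J (2011) Non-deterministic policies in Markovian decision processes. *Journal of Artificial Intelligence Research* 40:1–24.

Goldreich O (2000) Candidate one-way functions based on expander graphs. *ECCC* TR00-090.

Goldwasser S, Rothblum GN, Shafer J, Yehudayoff A (2021) Interactive proofs for verifying machine learning. *ITCS*.

Hamel-De le Court E, Badings T, Abate A, Belardinelli F, Fabiano F (2026) Robust shielding for safe reinforcement learning. arXiv:2606.00270.

Heck L, Macák F, Andriushchenko R, Češka M, Junges S (2026) Shields to guarantee probabilistic safety in MDPs. arXiv:2605.10888.

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113:221–253.

Li G, Wei Y, Chi Y, Chen Y (2024) Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research* 72(1).

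Marrero WJ, Lavieri MS, Tewari A, Sussman JB, Hayward RA. Data-driven ranges of near-optimal actions for finite Markov decision processes. Preprint.

Rakhlin A, Sridharan K (2014) Online non-parametric regression. *COLT*.

Song ZH, Marrero W (2026) Flexible near-optimal policies under model uncertainty. arXiv:2611.38300.

Sootla A, et al. (2022) Sauté RL: Almost surely safe reinforcement learning using state augmentation. *ICML*.

Tang S, Modi A, Sjoding MW, Wiens J (2020) Clinician-in-the-loop decision making: Reinforcement learning with near-optimal set-valued policies. *ICML*. arXiv:2007.12678.

Vadhan S (2017) On learning vs. refutation. *COLT*.

Wagener N, Boots B, Cheng CA (2021) Safe reinforcement learning using advantage-based intervention. *ICML*. arXiv:2106.09110.

## Appendix A: Proofs of Analytical Results

When we consider a trajectory, the data are fixed. Let $\mathcal F_t$ contain the trajectory up to and including $a_t$. We omit the arguments $(s_t,a_t)$ where they are clear.

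### A.1. Proofs of Section 5.1

**Proof of Proposition 1.** Write $\hat v_\tau$ and $\hat Q_\tau$ for the recursion started from $(u,v_u)$. For $\lambda>0$, define

$$\Phi_u(s)=e^{\lambda v_u(s)},\qquad \Phi_\tau(s)=\max_a\mathbb E_{\tau,s,a}\big[e^{\lambda r}\Phi_{\tau+1}(s')\big].$$

We claim that $\mathbb E\,e^{N\lambda\hat v_\tau(s)}\le A^{u-\tau}\Phi_\tau(s)^N$. This holds at $\tau=u$. The vector $\hat v_{\tau+1}$ is independent of the draws at epoch $\tau$. Hölder's inequality with $N$ equal exponents and the induction hypothesis therefore give

$$\mathbb E\big[e^{N\lambda\hat Q_\tau(s,a)}\,\big|\,\text{draws at epoch }\tau\big]\le A^{u-\tau-1}\prod_{n=1}^Ne^{\lambda r^n}\Phi_{\tau+1}(s^n).$$

The right side has expectation at most $A^{u-\tau-1}\Phi_\tau(s)^N$. Bounding the maximum over actions by the sum proves the claim.

The number $\Phi_t(s)$ equals $\mathbb E^\pi e^{\lambda Y}$ for some policy $\pi$ started at $(t,s)$, where $Y=\sum_{\tau=t}^{u-1}r_\tau+v_u(s_u)$. We have $Y\in[0,T]$ and $\mathbb E^\pi Y\le v_t(s)$. Hoeffding's lemma gives $\Phi_t(s)\le\exp(\lambda v_t(s)+\lambda^2T^2/8)$. Markov's inequality with $\lambda=4x/T^2$ bounds the upper tail by $A^{u-t}e^{-2Nx^2/T^2}$.

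For the lower tail, fix an optimal Markov policy $\pi^*$ and use $\hat v_\tau(s)\ge\hat Q_\tau(s,\pi^*_\tau(s))$. The same induction applies with $-\lambda$ in place of $\lambda$ and with this action in place of the maximum. It gives the bound $e^{-2Nx^2/T^2}$. □

**Proof of Proposition 2.** Since $A\le e^L$, Proposition 1 shows that (1) fails at a given $(t,u,s)$ with probability at most $2e^{-L}$.

For (2), condition on the draws after epoch $t$ and let $Y=r+\hat v^{u,v_u}_{t+1}(s')\in[0,T]$. By Bernstein's inequality, except with probability $2e^{-L}$,

$$|\xi^u_t|\le\sqrt{2\operatorname{Var}(Y)L/N}+2TL/(3N).$$

When (1) holds, $\sqrt{\operatorname{Var}(Y)}\le\frac12+\sqrt{\nu_t}+\sigma_T\le\sqrt{\nu_t}+1$. Put $\eta=\sigma_T/T=\sqrt{TL/N}\le\frac12$. Then

$$|\xi^u_t|\le\eta\sqrt{2\nu_t/T}+\sqrt2\,\eta+\tfrac23\eta^2\le\eta\big(\sqrt{2\nu_t/T}+2\big).$$

The inequality $\sqrt{2\nu_t/T}\le\nu_t/(yT)+y/2$ gives (2) for all $y>0$.

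Applying Hoeffding's inequality to every subset of states shows that (3) fails at a given $(t,s,a)$ with probability at most $2^Se^{-2SL}\le e^{-L}$. The total failure probability is at most $5SAT^2e^{-L}\le\alpha$. □

**Proof of Proposition 3.** We have $0\le v_t(s)-\mathbb E_{t,s,a}v_{t+1}(s')\le1+\Delta_t(s,a)$, and all values lie in $[0,T]$. Hence

$$\nu_t-2T(1+\Delta_t)\le\mathbb E[v_{t+1}(s_{t+1})^2\mid\mathcal F_t]-v_t(s_t)^2.\tag{6}$$

Summing gives $\mathbb E^\pi\sum_t\nu_t\le2T(T+\operatorname{Loss}(\pi))\le4T^2$. By (2) with $y=2$, it follows that $\mathbb E^\pi\sum_t|\xi^{T+1}_t|\le5\sigma_T$.

Next, $\hat\Delta_t=\hat v_t(s_t)-\mathbb E[r_t+\hat v_{t+1}(s_{t+1})\mid\mathcal F_t]-\xi^{T+1}_t$. Taking expectations and telescoping,

$$\operatorname{Loss}(\pi)=v_1(s_1)-\hat v_1(s_1)+\mathbb E^\pi\sum_t\big(\hat\Delta_t+\xi^{T+1}_t\big).$$

The first difference is at most $\sigma_T$ by (1). □

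### A.2. Proofs of Section 5.2.1

Both propositions rely on the following lemma, whose proof is a standard multiplicative supermartingale argument. It says that a bounded process cannot accumulate much more upward drift than downward drift.

**Lemma 1.** *Let $X_{t_0},\dots,X_u$ be adapted, with $|X_t|\le\rho$. Let $U_t,D_t\ge0$ be $\mathcal F_t$-measurable and satisfy $U_t-D_t\le\mathbb E[X_{t+1}\mid\mathcal F_t]-X_t$. Then, for every $q\ge1$,*

$$\mathbb E\left[\exp\left(\frac{\sum_{t=t_0}^{u-1}\big(U_t-(1+1/q)D_t\big)}{(2q+2)\rho}\right)\,\middle|\,\mathcal F_{t_0}\right]\le2.$$

*Proof.* Let $Y_t=(2q+1)\rho-X_t$, which lies in $[2q\rho,(2q+2)\rho]$. Then

$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t+D_t-U_t\le Y_t\,e^{(D_t-U_t)/Y_t}\le Y_t\exp\Big(\frac{D_t}{2q\rho}-\frac{U_t}{(2q+2)\rho}\Big).$$

Thus,

$$Y_t\exp\Big(\sum_{\tau=t_0}^{t-1}\frac{U_\tau-(1+1/q)D_\tau}{(2q+2)\rho}\Big)$$

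is a supermartingale. The expectation in the statement is therefore at most $(2q+2)/(2q)\le2$. □

**Proof of Proposition 4.** We bound the residuals, then the charges under the true checkpoint values, and finally the effect of rounding those values.

*(i) Residuals.* By (6), Lemma 1 applies with $q=1$, $X_t=v_t(s_t)^2-T^2/2$, $\rho=T^2/2$, $U_t=\nu_t$, and $D_t=2T(1+\Delta_t)$. Here $\sum_tD_t\le4T^2$. By Markov's inequality, except with probability $e^{-k}$,

$$\sum_t\nu_t\le8T^2+2T^2(k+\log2)\le12kT^2.$$

If $k=T$, the bound $\sum_t\nu_t\le12kT^2$ holds surely, since $\nu_t\le T^2$.

Write $\xi_t=\xi_t^{u(C(t))}$. Using (2) with $y=4\sqrt k$, together with $\sigma_T\le\sqrt J\sigma_m$, we obtain

$$\sum_t|\xi_t|\le7\sqrt k\,\sigma_T\le3.5(J+k)\sigma_m.\tag{7}$$

*(ii) Charges.* Within a block ending at checkpoint $u$, let $U_t=\hat\Delta_t^{u,v_u}$ and $X_t=(v_t-\hat v^{u,v_u}_t)(s_t)$. Then $|X_t|\le\sigma_m$ by (1), and the definitions give

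$$U_t=\Delta_t-\xi_t+\mathbb E[X_{t+1}\mid\mathcal F_t]-X_t.\tag{8}$$

Apply Lemma 1 in each block with $q=1$ and $D_t=\Delta_t+|\xi_t|$. Conditioning successively on the blocks,

$$\mathbb E\exp\Big(\sum_{t=1}^T\frac{U_t-2D_t}{4\sigma_m}\Big)\le2^J.$$

Hence $\sum_tU_t\le2\sum_tD_t+4(J+k)\sigma_m$, except with probability $e^{-k}$. Together with (7), this gives

$$\sum_tU_t\le\varepsilon/6+11(J+k)\sigma_m.\tag{9}$$

If $k<T$, the probability that (9) fails is at most $2e^{-k}\le\beta$. If $k=T$, then (9) holds almost surely, because (7) holds surely and (8) gives $U_t\le\Delta_t+|\xi_t|+2\sigma_m$.

*(iii) Rounding.* By (1), $\|v_u-\hat v_u\|\le\sigma_T$. Rounding each coordinate of $v_u$ toward $\hat v_u$ gives $w_u\in\mathcal G_u$ with $\|w_u-v_u\|\le\delta$. For intervals as in Definition 3, we have $u(I)-u(C)\le2^{i-1}m$. By (1), the left side of (4) is at most $\sigma_{2^{i-1}m}+2\delta\le\rho_i$. So $w$ is a certificate.

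Its total charge exceeds $\sum_tU_t$ by at most $2T\delta=\sigma_m$. Under (9), the total is therefore at most $B$. Charges are nonnegative, so every partial sum is also at most $B$, and the policy is not overruled. □

**Proof of Proposition 5.** Each grid has at most $(2\sigma_T/\delta+1)^S\le(5T^2)^S\le e^{SL}$ points. Also, $1\le q\le L$.

*(i) One change of scale.* Fix a level-$(i-1)$ interval $C$ inside a level-$i$ interval $I$. Fix a pair in $\mathcal G_{u(I)}\times\mathcal G_{u(C)}$ that satisfies (4). On $C$, both $\hat v^I$ and $\hat v^C$ obey the SBBI recursion, and they differ by at most $\rho_i$ at $u(C)$. Thus $g_t=\hat v^C_t-\hat v^I_t$ satisfies $\|g_t\|\le\rho_i$ for $t\in C\cup\{u(C)\}$. By (3), for $t\in C$,

$$\hat\Delta^I_t-\hat\Delta^C_t=\sum_{s'}\hat p_t(s'|s_t,a_t)g_{t+1}(s')-g_t(s_t)\le\mathbb E[g_{t+1}(s_{t+1})\mid\mathcal F_t]-g_t(s_t)+\zeta\rho_i.$$

Define

$$Z=\sum_{t\in C}\Big[\hat\Delta^I_t-(1+1/q)\big(\hat\Delta^C_t+\zeta\rho_i\big)\Big].$$

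Lemma 1 gives $\mathbb E^\pi\exp\big(Z/((2q+2)\rho_i)\big)\le2$. Let $Z_C$ be the maximum of $Z$ over the pairs satisfying (4). There are at most $e^{2SL}$ such pairs, and they do not depend on the trajectory. By Jensen's inequality,

$$\mathbb E^\pi Z_C\le(2q+2)\rho_i\log(2e^{2SL})\le12SL^2\rho_i.\tag{10}$$

*(ii) Combining the scales.* For each compliant trajectory, choose a certificate whose total charge is at most $B$. For this certificate, let

$$\Lambda_i=\sum_{I\text{ of level }i}\ \sum_{t\in I}\hat\Delta^I_t(s_t,a_t).$$

Then $\Lambda_0\le B$ and $\Lambda_q=\sum_t\hat\Delta_t$. The certificate depends on the whole trajectory, but each of its pairs is among those defining $Z_C$. Consequently, on every compliant trajectory,

$$\Lambda_i\le(1+1/q)(\Lambda_{i-1}+T\zeta\rho_i)+\sum_{C\text{ of level }i-1}Z_C.$$

There are at most $2J/2^{i-1}$ intervals of level $i-1$, and $\rho_i=2\cdot2^{(i-1)/2}\sigma_m$. Take expectations, apply (10), and iterate using $(1+1/q)^q\le e$. This gives

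$$\mathbb E^\pi\Lambda_q\le e\Big(B+T\zeta\sum_{i=1}^q\rho_i+48SL^2J\sigma_m\sum_{i=1}^q2^{-(i-1)/2}\Big).$$

The last term in parentheses is at most $164SL^2J\sigma_m$. For the middle term, $T\zeta=2\sigma_T\sqrt{S/T}\le S$, and $2^{q-1}<J$ implies $\sum_i\rho_i\le7J\sigma_m$. Adding these bounds proves the claim. □

**Proof of Theorem 2.** In both cases $\sigma_T\le1/36$, so $\mathcal E$ has probability at least $1-\alpha$. On $\mathcal E$, Proposition 4 gives part (i) of Definition 2. It remains to bound the loss of a compliant policy.

(i) If $m=T$, then $J=1$ and $\sum_t\hat\Delta_t\le B$. By Proposition 3,

$$\operatorname{Loss}(\pi)\le B+6\sigma_T\le30k\sigma_T+\varepsilon/6.$$

This is at most $\varepsilon$, because $k\sigma_T\le\varepsilon/36$.

(ii) If $k\le SL^2$, then $m=T$ and case (i) applies. Otherwise, $m\le2TSL^2/k$ and $J\le2k/(SL^2)$. For $J\ge2$, Propositions 3 and 5 give

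$$\operatorname{Loss}(\pi)\le\varepsilon/2+33k\sigma_m+504SL^2J\sigma_m\le\varepsilon/2+1041k\sigma_m.$$

For $J=1$, the same bound follows from the display in (i). Finally, $k\sigma_m\le\sigma_T\sqrt{2kSL^2}\le\varepsilon\sqrt{2/10^7}$, so the loss is at most $\varepsilon$. □

### A.3. Proofs of Section 6

The *net value* of a state is its value minus the number of the first $\lfloor T/2\rfloor$ epochs that remain. Within the windows, the good state has net value $W$ and the bad state has net value 0. Quitting has net value $F:=Wp_0$.

Proposition 6 depends on two lemmas. The first separates the values of the two types of course, and the second shows that the data do not reveal the type.

**Lemma 2.** *The probabilities $p_+$ and $p_-$ are well defined, and $W(p_+-p_-)>2K\varphi$.*

*Proof.* Within a course, the only new information is whether the course has ended. A deterministic policy that does not move deliberately to the bad state is therefore a sequence $\chi$. The forced steps mean exactly that $\chi$ has product $+1$ in every group. The probability of reaching the good state is

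$$\frac12+\frac{\mu}{2M}\sum_{i=1}^M(1-1/M)^{i-1}\chi_i\theta_i.$$

In an effective course, $\chi=\theta$ is feasible and optimal. In an ineffective course, every group must contain a mismatch, and it is optimal to mismatch only its last step. Neither optimal value depends on any other feature of $\theta$.

Since $(1-1/M)^{M-1}\ge1/e$, we obtain $p_+-p_-\ge(M/d)\cdot\mu/(eM)$. Hence $W(p_+-p_-)\ge T\mu/(2ed)=6K\varphi/e>2K\varphi$. □

**Lemma 3.** *If $N\le N_0$, the laws of the data under the null prior and under any planted prior are within total variation distance $0.01$.*

*Proof.* Each hidden sign affects at most $4N$ draws, and different signs affect disjoint sets of draws. Let $P^i_+$ and $P^i_-$ be the two laws of the draws affected by $\theta_i$. The Kullback–Leibler divergence for one draw is

$$\frac\mu M\log\frac{1+\mu}{1-\mu}\le\frac{4\mu^2}M.$$

By Pinsker's inequality, $\operatorname{TV}(P^i_+,P^i_-)\le\sqrt{8N\mu^2/M}\le1/2$.

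For one group, the uniform mixtures over signs with product $+1$ and with product $-1$ differ by the signed measure $2^{1-d}\bigotimes_i(P^i_+-P^i_-)$. Their total variation distance is therefore $\prod_i\operatorname{TV}(P^i_+,P^i_-)\le2^{-d}$.

The groups are independent under both priors, and the priors differ on $b\ell M/d\le T^2$ of them. The total distance is at most $T^22^{-d}\le0.01$. □

**Proof of Proposition 6.**

(i) Fix a model in the support of the planted prior for $y^1,\dots,y^b$. We show that every action of the script $x$ is optimal. Consider round $j$ of a window with string $y$, and let $c=\psi(y|_{E_j})$ be the scripted result.

From either result state, passing has net value at least $F$, since the DM can keep passing and then quit. In result state $c$, any acceptable $z$ differs from $y|_{E_j}$. Accepting it leads to an ineffective course with probability at least $1/K$, so its net value is at most $Wp_0=F$. Passing is therefore optimal in state $c$.

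In result state $1-c$, the DM can accept $z=y|_{E_j}$ and enter an effective course with certainty. By Lemma 2, the net value of testing is at least

$$-\varphi+\tfrac12F+\tfrac12Wp_+=F-\varphi+\frac{W(p_+-p_-)}{2K}>F.$$

Testing is therefore optimal. The remaining scripted actions are optimal because their only alternatives lead to the bad state.

It follows that some optimal policy produces the script with probability $2^{-bn}>\beta$. Every $(\varepsilon,\beta)$-valid rule must then allow $x$. Under the planted prior, the procedure allows $x$ with probability at least $0.8$. Lemma 3 gives $f(x)\ge0.79$.

(ii) Fix a model in the support of the null prior. Every course has net value $Wp_-\le F$. By backwards induction, the gate and the result states have net value $F$ whenever they are reachable. Each test therefore has gap $\varphi$.

Suppose a rule allows a fraction $\lambda$ of all scripts. Consider the policy that takes the scripted actions while they are recommended and takes arbitrary recommended actions afterwards. It is compliant, and it performs all $bn$ tests with probability at least $\lambda$. Its loss is at least $\lambda bn\varphi=4\lambda\varepsilon$. An $(\varepsilon,\beta)$-valid rule thus has $\lambda\le1/4$. Averaging over the model, the data, and the random string gives $\mathbb E\lambda\le\frac15+\frac45\cdot\frac14=0.4$. □

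In the last two proofs, we use that $\beta<2e^{1-k}\le2^{-k/2}$ whenever $k\ge3$.

**Proof of Theorem 3.** Take $K=1$, $\psi(z)=z$, $n=\ell$, and $E_j=(j)$, so that $G$ is the identity. Set

$$\ell=\max\Big\{1,\min\Big\{\Big\lfloor\frac{S-5}4\Big\rfloor,\Big\lfloor\frac k{16}\Big\rfloor\Big\}\Big\},\quad b=\max\Big\{1,\min\Big\{\Big\lfloor\frac k{16\ell}\Big\rfloor,\Big\lfloor\frac T{4d}\Big\rfloor\Big\}\Big\},\quad M=d\Big\lfloor\frac T{4bd}\Big\rfloor.$$

We check (5). Since $S\ge9$ and $T\ge1000$, we have $4\ell+5\le S$, $\ell\le T$, and $24d\le T$. Also, $b\ell\le\max\{1,k/16\}$. This gives $b(3\ell+1)\le T/4$, while $bM\le T/4$ by definition. It also gives $\beta<2^{-b\ell}$, where we use $\beta\le1/4$ if $b\ell=1$.

Every script is of the form in Proposition 6(i), so the two parts of that proposition are incompatible. Hence $N^*>N_0$. Our choices satisfy $M\ge T/(8b)$, $b\ge k/(32\ell d)$, and $\ell\ge\min\{k,S\}/32$. Therefore

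$$M(b\ell T)^2\ge\frac{T^3b\ell^2}8\ge\frac{T^3k\min\{k,S\}}{8192\,d}.$$

Since $d=O(\log T)$, the claim follows. □

**Proof of Theorem 4.** Apply Assumption 2 with exponent $j+1$ to obtain $K$ and $\psi$. For seed length $\ell$, take $S=4\ell+5$ and the corresponding $T$ and $k$. Set

$$b=1,\qquad n=\Big\lfloor\frac k{4(2^K+2)}\Big\rfloor,\qquad M=d\Big\lfloor\frac T{4d}\Big\rfloor.$$

For large $\ell$, we have $1\le n\le S^j\le\ell^{j+1}$, $n(2^K+1)+1\le T/4$, and $T/8\le M\le T/4$. The other conditions in (5) also hold for large $\ell$. Moreover, $N_0\ge c_jT^3k^2/(\varepsilon^2\log^2T)$ for a constant $c_j>0$ that depends only on $K$.

Suppose that an efficient procedure as in the statement is valid for all large $S$. We construct a distinguisher. Given the tuples and a challenge string, it keeps the first $n$ tuples and the first $n$ bits $x$. It builds the model of Section 6.1, draws signs from the null prior, and simulates $\lfloor N_0\rfloor$ observations per triple, of which the procedure reads the first $N$. It then fixes the procedure's random string and outputs 1 exactly when the resulting rule allows the script $x$.

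This requires at most $T$ evaluations of the rule. The number $N_0$ is polynomial in $\ell$, and all rewards and probabilities are rationals of polynomial length. The simulation can thus be performed in polynomial time with total variation error at most $0.01$.

By Proposition 6, the distinguisher outputs 1 with probability at least $0.78$ on outputs of the generator and at most $0.41$ on uniform strings. Its advantage is at least $0.37>1/3$ for all large $\ell$, contradicting Assumption 2. □
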